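# Residual variance and the signal-to-noise ratio with non-Gaussian predictors and unknown covariance

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a linear model with $n$ observations and $d$ predictors, the residual variance and the signal strength can be estimated at rate $\sqrt{n+d}/n$ without sparsity, provided the predictor covariance $\Sigma$ is known. For Gaussian predictors and unknown $\Sigma$, root-$n$ estimation is impossible when $d/n\to\rho>1$, and consistent estimation is impossible when $d=n^a$ with $a>1$. We show that in the standard model $\mathbf x=\Sigma^{1/2}\mathbf z$, where $\mathbf z$ has iid entries with finite moments, the Gaussian law is the only one for which ignorance of $\Sigma$ changes the rate. For every other law, one polynomial-time estimator attains the rate $\sqrt{n+d}/n$ uniformly over all signals and all well-conditioned $\Sigma$, and this rate is minimax. The estimator needs no sparsity, no unlabeled data and no knowledge of the law. It is asymptotically normal and yields confidence intervals for $n\lesssim d\ll n^2$. We extend these results to many non-symmetric square roots of $\Sigma$, and show that some restriction on the spectrum is necessary.

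## 1 Introduction

Suppose that we observe $n$ independent pairs $(y_i,\mathbf x_i)\in\mathbb R\times\mathbb R^d$ with

$$y_i=\mathbf x_i^T\beta+\epsilon_i. \tag{1}$$

The predictors have mean zero and covariance $\Sigma$. The errors are $N(0,\sigma^2)$ and independent of the predictors. Write

$$\tau^2=\beta^T\Sigma\beta,\qquad V=\sigma^2+\tau^2,\qquad \delta_n=\frac{\sqrt{n+d}}{n}.$$

We wish to estimate the residual variance $\sigma^2$, the signal strength $\tau^2$ and the ratio $\tau^2/\sigma^2$, with no assumption on $\beta$.

If $d/n\to\rho<1$, least squares does this at rate $n^{-1/2}$ for every $\Sigma$. Dicker (2012) showed that for Gaussian predictors with known $\Sigma$, moment estimators of $\sigma^2$ and $\tau^2$ have error $O_P(V\delta_n)$, even when $d>n$ and $\beta$ cannot be estimated. He raised two questions: how far normality can be relaxed, and what can be done when $\Sigma$ is unknown and unstructured.

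The answers to the second question have been largely negative. Verzelen and Gassiat (2018) proved that consistency fails for Gaussian predictors when $d$ is polynomially larger than $n$. Kong and Valiant (2018) showed that, for well-conditioned $\Sigma$, accuracy $\varepsilon$ is attainable from about $d^{1-1/\log(1/\varepsilon)}$ observations, and that Gaussian predictors require this many. Chen, Liu and Mukherjee (2024) and Hong, Li and Pan (2026) give related consistent estimators when $d\asymp n$. For $d/n\to\rho>1$, Lu (2026) found the minimax rate for a linear functional of $\beta$, which is polynomially slower than $n^{-1/2}$.

Several of these upper bounds allow non-Gaussian predictors, but all of the lower bounds use Gaussian ones. We show that the Gaussian case is the sole exception in the standard model. For every non-Gaussian entry distribution, the known-covariance rate $\delta_n$ is attainable without knowing $\Sigma$. Thus accuracy $\varepsilon$ requires only $O(\sqrt d/\varepsilon+1/\varepsilon^2)$ observations. To our knowledge, for unknown and unstructured $\Sigma$, no earlier estimator in this model was known to be root-$n$ consistent for any $\rho>1$, or consistent for $d=n^a$ with $a>1$, under any entry distribution.

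### 1.1 Distributional assumptions

We assume that

$$\mathbf x_i=S\mathbf z_i,\qquad SS^T=\Sigma,\qquad z_{ij}\overset{\rm iid}{\sim}F, \tag{2}$$

where $F$ has mean zero, variance one and finite moments of all orders. The law $F$ is fixed and unknown, and it may be discrete.

Except in Section 3.1, $S=\Sigma^{1/2}$ is the positive definite square root. This is the usual model in random matrix theory and in the analysis of high-dimensional regression (Bai and Silverstein, 2010; Hastie et al., 2022; Lu, 2026). In this model the sample covariance matrix behaves, to first order, as it does for Gaussian data (Knowles and Yin, 2017). Our results show that this universality does not extend to minimax rates.

### 1.2 Correlation among predictors

For $K\ge1$, let $\Theta(K)$ be the set of all $(\beta,\sigma^2,\Sigma)$ with $\beta\in\mathbb R^d$, $\sigma^2>0$ and

$$K^{-1}I\preceq\Sigma\preceq KI.$$

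Both $\Sigma$ and $\Sigma^{-1}$ may be dense, and $\beta$ may be aligned with the eigenvectors of $\Sigma$ in any way. In particular, we use neither of Dicker's conditions for unknown $\Sigma$, namely a norm-consistent estimator of $\Sigma$ or asymptotic freeness of $\beta$ and $\Sigma$. The constant $K$ need not be known.

### 1.3 Additional remarks

Using higher cumulants to identify what second moments cannot is an old idea. It appears in errors-in-variables regression (Geary, 1942) and in independent component analysis (Comon, 1994). Recovering the mixing directions of a general model (2) in Euclidean norm takes at least of order $d$ observations (Auddy and Yuan, 2023), so we cannot simply estimate $S$ and invert it.

We borrow several tools: Good's (1975) representation of a cumulant as a moment, the thresholding argument of Bickel and Levina (2008), and approximate inversion in the maximum norm (Cai, Liu and Luo, 2011; Javanmard and Montanari, 2014). The martingale treatment of a degenerate $U$-statistic follows Hall (1984).

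### 1.4 Overview of the paper

Section 2 defines the estimators and gives their rate and limiting distribution. Section 3 treats other square roots of $\Sigma$ and unrestricted $\Sigma$. Section 4 discusses limitations. Proofs are in the Appendix, and two moment inequalities are proved in the Supplemental Text.

Throughout, $\|\cdot\|$ is the Euclidean or operator norm. The letters $c,C$ denote positive constants that depend only on $F$ and $K$ unless stated otherwise. An event holds *with overwhelming probability* (w.o.p.) if its complement has probability $O(n^{-b})$ for every $b$, uniformly over the parameters and over $d\le n^2$.

## 2 The standard model: $S=\Sigma^{1/2}$

### 2.1 Motivation and the estimators

We have $\tau^2=\|E(\mathbf zy)\|^2$, and Dicker's estimator is essentially the $U$-statistic for this squared norm. The vector $\mathbf z$ may be replaced by any function $\mathbf w$ of the predictors with $E(\mathbf w\mathbf z^T)=I$, provided $\mathbf wy$ has bounded covariance. The only linear choice is $S^{-1}\mathbf x$, which is unavailable.

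Non-Gaussian predictors offer nonlinear choices. Let $\kappa_k$ be the $k$th cumulant of $F$. Then, for example,

$$\operatorname{cum}(x_j,x_j,x_j,z_m)=\kappa_4S_{jm}^3 .$$

The rows of $S$ have bounded Euclidean norm, so the entrywise powers of $S$ are approximately sparse even if $S$ is dense. They are also well conditioned, because $S$ is positive definite and well conditioned. The construction rests on these two facts.

Suppose that $F$ is not Gaussian. Let $r=2p$ be the smallest even integer $r\ge8$ with $\kappa_r\ne0$, and let $s$ be the sign of $\kappa_r$. Such an $r$ exists. Otherwise the difference of two independent draws from $F$ would have finitely many nonzero cumulants. It would then be Gaussian by Marcinkiewicz's theorem, and $F$ would be Gaussian by Cramér's theorem (see Lukacs, 1970). We treat $(r,s)$ as known for the moment.

Let $\omega=e^{2\pi i/r}$ and $N=\lfloor n/(4r)\rfloor$. Form $4N$ groups of $r$ consecutive observations, and replace each group by the single complex observation

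$$\tilde{\mathbf x}=\sum_{t=1}^r\omega^t\mathbf x_t,\qquad \tilde y=\sum_{t=1}^r\omega^ty_t .$$

Define $\tilde{\mathbf z}$ and $\tilde\epsilon$ in the same way. Put $\lambda=|r\kappa_r|^{1/r}$, $\zeta=\tilde{\mathbf z}/\lambda$, $A=\lambda S$ and $\theta=A^T\beta$. Then

$$\tilde{\mathbf x}=A\zeta,\qquad \tilde y=\theta^T\zeta+\tilde\epsilon,\qquad \|\theta\|^2=\lambda^2\tau^2.$$

The coordinates of $\zeta$ are independent. Their $k$th cumulant is $\lambda^{-k}\kappa_k\sum_t\omega^{tk}$, which equals $0$ for $1\le k<r$ and $s$ for $k=r$. The moment–cumulant formula therefore gives, for all $\mathbf c_1,\dots,\mathbf c_r\in\mathbb R^d$,

$$s\,E\prod_{a=1}^r(\mathbf c_a^T\zeta)=\sum_{m=1}^d\prod_{a=1}^rc_{am}. \tag{3}$$

Divide the complex observations into four consecutive folds of size $N$. Let $\mathbb P_kf$ denote the average of $s\operatorname{Re}f$ over fold $k$, and put $\eta=n^{-1/5}$.

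**Step 1 (an entrywise power of $A$).** Form the matrix with entries $\mathbb P_1(\tilde x_j^p\tilde x_k^p)$. Set to zero the entries of modulus at most $\eta^2$, and call the result $\hat H$. Let $\hat G=\hat H^{1/2}$ and $M=\hat G^{-1}$.

**Step 2 (the entries of $A$).** Let

$$\hat A_{ml}=\hat G_{ll}^{-(p-1)/p}\sum_{j=1}^dM_{lj}\,\mathbb P_2\big(\tilde x_j^p\,\tilde x_l^{p-1}\,\tilde x_m\big).$$

**Step 3 (contrasts).** For each $l$, choose $\mathbf u_l$ to minimize, to within $\eta$, the convex function

$$J_l(\mathbf u)=\|\hat A^T\mathbf u-\mathbf e_l\|_\infty+\eta\|\mathbf u\|+\eta^2\|\mathbf u\|_1 .$$

Set $j_l=l$. A different choice of $j_l$ is needed in Section 3.1.

**Step 4 (instruments).** Define

$$v_l=\mathbf u_l^T\tilde{\mathbf x},\qquad w_l=\tilde x_{j_l}^2\,v_l^{r-3},\qquad \hat q_l=\frac{|\mathbb P_3v_l^r|^{2/r}}{(\mathbb P_3w_lv_l)^2},$$

and let $\hat D=\operatorname{diag}(\hat q_l)$. Let $W_i\in\mathbb R^d$ be the value of $s\operatorname{Re}(\mathbf w\tilde y)$ at the $i$th observation of fold 4. Put

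$$\hat Q=\frac1{N(N-1)}\sum_{i\ne j}W_i^T\hat DW_j .$$

**Step 5 (calibration).** The statistic $\hat Q$ estimates $\lambda^2\tau^2$, and $\lambda$ is unknown. Define $W_i'$ and $\hat Q'$ in the same way, with the first predictor $\tilde x_1$ in place of $\tilde y$. Then $\hat Q'$ estimates $\lambda^2\Sigma_{11}$. Let $\hat\Sigma_{11}$ and $\hat V$ be the averages of $x_{i1}^2$ and $y_i^2$ over the original observations in fold 3. Our estimators are

$$\hat\tau^2=\min\Big\{\hat V,\ \max\big(0,\ \hat\Sigma_{11}\hat Q/\hat Q'\big)\Big\},\qquad \hat\sigma^2=\hat V-\hat\tau^2 .$$

To choose $(r,s)$ from the data, let $\hat k_r(j)$ be the $r$th cumulant of the empirical distribution of predictor $j$. Use the smallest even $r\in[8,\log n]$ with $\max_j|\hat k_r(j)|>n^{-1/4}$, and let $s$ be the sign of the maximizing cumulant. If there is no such $r$, or if $\hat H$ is not positive definite, set $\hat\tau^2=0$ and $\hat\sigma^2=n^{-1}\sum_iy_i^2$. Division by zero is taken to give zero.

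The procedure takes no input other than the data. It uses sample moments, one matrix square root and inverse, and $d$ convex programs, so it runs in polynomial time.

We now record what Steps 1–3 achieve. Let $B$ and $\bar A$ be the matrices whose $l$th rows are $\mathbf u_l^TA$ and $\mathbf e_{j_l}^TA$. Call $(\mathbf u_l,j_l)_{l\le d}$ *accurate* if, after some permutation of the coordinates of $\zeta$,

$$\|\bar A\|\le C,\quad \max_l\|B^T\mathbf e_l\|\le C,\quad \min_l|\bar A_{ll}|\ge c,\quad \min_l|B_{ll}|\ge c,\quad \max_{l\ne m}|B_{lm}|\le Cn^{-1/7}. \tag{4}$$

**Proposition 1.** *If $F$ is not Gaussian, then Steps 1–3 produce an accurate family w.o.p., uniformly over $\Theta(K)$.*

*Remark.* The contrast $v_l$ need not be close to $\zeta_l$. Their difference may have variance of order one, but it is spread thinly over many latent coordinates, and raising $v_l$ to a power suppresses its effect in (3). The factor $\tilde x_{j_l}^2$ keeps the covariance matrix of $\mathbf w\tilde y$ bounded even when the contrasts are strongly correlated.

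### 2.2 Consistency and the minimax rate

Define the minimax risk

$$R_{n,d}(F,K)=\inf_{T}\ \sup_{\Theta(K)}\ \frac{E(T-\sigma^2)^2}{V^2},$$

where the infimum is over all estimators, including those that know $F$ and $K$.

**Theorem 1** [Minimax rate]. *Suppose that $F$ is not Gaussian. For all $n$ and $d$,*

$$\sup_{\Theta(K)}\frac{E(\hat\sigma^2-\sigma^2)^2+E(\hat\tau^2-\tau^2)^2}{V^2}\le C\min\Big\{1,\frac{n+d}{n^2}\Big\}.$$

*Moreover, $R_{n,d}(F,K)\ge c\min\{1,(n+d)/n^2\}$, and this lower bound holds even if $\Sigma=I$ is known.*

**Corollary 1.** *Let $K\ge2$, and let $F$ be any law as in (2).*

*(i) If $d/n\to\rho\in(1,\infty)$, then $R_{n,d}(F,K)=O(1/n)$ if and only if $F$ is not Gaussian.*

*(ii) If $d=\lfloor n^a\rfloor$ with $1<a<2$, then $R_{n,d}(F,K)\to0$ if and only if $F$ is not Gaussian.*

The "if" statements follow from Theorem 1. The "only if" statements follow from results of Lu (2026) and Kong and Valiant (2018), as explained in the Appendix.

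*Remark.* Theorem 1 also permits adjustment for dense confounding. Suppose that $t=\mathbf x^T\gamma+\nu$ and $y=\alpha t+\mathbf x^T\beta+\epsilon$, where $\nu\sim N(0,\sigma_\nu^2)$ is independent of $(\mathbf x,\epsilon)$. Let $\sigma_\pm^2$ be the residual variance of $y\pm t$ given $\mathbf x$. Then

$$\alpha=\frac{\sigma_+^2-\sigma_-^2}{4\sigma_\nu^2}. \tag{5}$$

If $y$ and $t$ have bounded variances and $\sigma_\nu^2$ is bounded below, three applications of Theorem 1 estimate $\alpha$ with error $O_P(\delta_n)$.

### 2.3 Asymptotic normality

**Theorem 2** [Asymptotic normality]. *Suppose that $F$ is not Gaussian, that $\liminf d/n>0$, and that $d=o(n^2)$. Take any sequence of parameters in $\Theta(K)$ with $\sigma^2,\tau^2$ in a fixed compact subset of $(0,\infty)$. There are random variables $\psi_0,\psi_1,\psi_2$, determined by the parameters and the first half of the sample, and bounded above and below by positive constant multiples of $\delta_n$, such that each of*

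$$\frac{\hat\sigma^2-\sigma^2}{\psi_1},\qquad \frac{\hat\tau^2-\tau^2}{\psi_2},\qquad \frac{\hat\tau^2/\hat\sigma^2-\tau^2/\sigma^2}{\psi_0}$$

*converges in distribution to $N(0,1)$.*

Each estimator therefore falls on either side of its target with probability tending to $1/2$. The method of Kuchibhotla, Balakrishnan and Wasserman (2024) then gives confidence intervals without estimating the $\psi_k$.

**Corollary 2.** *Under the conditions of Theorem 2, fix $J\ge2$ and compute one of the three estimators on each of $J$ disjoint subsamples of size $\lfloor n/J\rfloor$. The interval from the smallest to the largest estimate has length $O_P(\delta_n)$, and it covers the target with probability tending to $1-2^{1-J}$.*

## 3 More general dependence

### 3.1 Other square roots of $\Sigma$

Symmetry of $S$ is used only in Steps 1–3. If computation is not a concern, it can be replaced by the following condition on the $d\times d$ matrix $S$.

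**(A)** For every $l\le d$ and every integer $k\ge1$, there is a vector $\mathbf u$ with at most $k$ nonzero entries such that $\|\mathbf u\|\le K$ and $\|S^T\mathbf u-\mathbf e_l\|_\infty\le Kk^{-1/2}$.

Because the error is measured in the maximum norm, (A) does not force any sparsity on $S$ or its inverse. By Lemma A1, it holds for every bounded $S$ with $S+S^T\succeq cI$. By truncation, it also holds for bounded $S$ when the rows of $S^{-1}$ are bounded in $\ell^1$. Up to the value of $K$, it is preserved when the predictors are permuted, or rescaled by factors bounded above and below.

**Theorem 3.** *Suppose that $F$ is not Gaussian. There is a replacement for Steps 1–3, using only the data, for which the upper bound of Theorem 1, Theorem 2 and Corollary 2 hold uniformly over all $\beta$ and $\sigma^2$ allowed there and all $S$ satisfying (A) and $K^{-1}I\preceq SS^T\preceq KI$.*

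The replacement involves an exhaustive search, and we do not claim that it is computationally efficient.

### 3.2 Unrestricted $\Sigma$

Dicker asked for estimators that are consistent for completely general $\Sigma$. Kong and Valiant (2018, Theorem 3) ruled this out for Gaussian predictors when $d/n$ is sufficiently large. The next theorem rules it out for every $F$ with a density and every aspect ratio above one. Thus Theorem 1 needs some restriction on the spectrum.

**Theorem 4.** *Suppose that $S=\Sigma^{1/2}$, that $F$ has a Lebesgue density, and that $\liminf d/n>1$. There is a $c_0>0$ such that, for all large $n$, every estimator $T$ satisfies*

$$\sup P\big(|T-\sigma^2|\ge c_0\big)\ge\frac13 ,$$

*where the supremum is over all $\beta$, $\sigma^2$ and positive definite $\Sigma$ with $\sigma^2+\tau^2=1$.*

## 4 Discussion

In the standard model with bounded spectrum, not knowing $\Sigma$ affects the minimax rate for the residual variance only if the predictors are exactly Gaussian.

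The constants in our results depend on $F$, and they must deteriorate as $F$ approaches the normal law. Since we use cumulants of order at least eight and split the sample, they are very large even for binary predictors. The estimators establish what rate is possible. We have not studied them numerically and do not propose them for routine use. They also rely on the linearity of (1) and the independence of the latent coordinates in (2).

Two questions remain open. The first is whether condition (A) can be removed. The second is whether consistency for unrestricted $\Sigma$ is possible when $F$ is discrete, for instance uniform on $\{\pm1\}$.

## Appendix

### Preliminaries

All polynomials below are polynomials in the independent variables $z_{ij}$ and $\epsilon_i/\sigma$. Lemma S1 and Markov's inequality show that, for a polynomial $f$ of bounded degree,

$$Ef^2\le C/n\quad\Longrightarrow\quad |f|\le n^{-2/5}/2\ \text{ w.o.p.} \tag{6}$$

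By a union bound, this applies to polynomially many $f$ at once. Lemma S1 and Hölder's inequality also show that a product of boundedly many linear forms with bounded variances has bounded moments. We assume that $n$ is large whenever needed.

By (6), for even $r'\le r$ we have, w.o.p. and uniformly in $j$,

$$\hat k_{r'}(j)=\kappa_{r'}\sum_mS_{jm}^{r'}+O(n^{-2/5}).$$

Some entry of $S$ has modulus at least $c$, so the selected pair $(r,s)$ is correct w.o.p. It therefore suffices to analyze the procedure with the true $(r,s)$, for which the folds are independent.

**Lemma A1.** *Suppose that $\|A\|\le L$ and $A+A^T\succeq 2L^{-1}I$. For every $l$ and every $t>0$, there is a vector $\mathbf u$ with*

$$\|A^T\mathbf u-\mathbf e_l\|_\infty\le t,\qquad \|\mathbf u\|\le L,\qquad \|\mathbf u\|_1\le L/t,$$

*and with at most $(L^2+1)^2/t^2$ nonzero entries.*

*Proof.* With $h=L^{-3}$ we have $\|I-hA^T\|^2\le1-L^{-4}$. Hence the map that soft-thresholds $\mathbf u-h(A^T\mathbf u-\mathbf e_l)$ at level $ht$ is a contraction. Its fixed point satisfies $\mathbf e_l-A^T\mathbf u\in t\,\partial\|\mathbf u\|_1$, which gives the first bound. Taking the inner product with $\mathbf u$ gives $L^{-1}\|\mathbf u\|^2+t\|\mathbf u\|_1\le\|\mathbf u\|$, which gives the next two. Finally, $\mathbf e_l-A^T\mathbf u$ has norm at most $L^2+1$, and its entries have modulus $t$ on the support of $\mathbf u$. $\square$

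### Proof of Proposition 1

Here $A$ is symmetric and $cI\preceq A\preceq CI$.

*Step 1.* Let $G=(A_{jk}^p)$. This is a principal submatrix of $A^{\otimes p}$, so $cI\preceq G\preceq CI$. By (3), $\mathbb P_1(\tilde x_j^p\tilde x_k^p)$ has mean $H_{jk}$, where $H=G^2$. Since $p\ge4$,

$$\sum_k|G_{jk}|^{1/2}\le C\sum_kA_{jk}^2\le C,\qquad \sum_k|H_{jk}|^{1/2}\le\sum_m|G_{jm}|^{1/2}\sum_k|G_{mk}|^{1/2}\le C.$$

By (6), w.o.p. every empirical entry is within $\eta^2/2$ of its mean. A retained entry then has $|H_{jk}|\ge\eta^2/2$, and a discarded one has $|H_{jk}|\le3\eta^2/2$. In both cases

$$|\hat H_{jk}-H_{jk}|\le2\min(|H_{jk}|,\eta^2)\le2\eta|H_{jk}|^{1/2}.$$

The matrix $\hat H-H$ is symmetric, so summing along rows gives $\|\hat H-H\|\le C\eta$. In particular $\hat H\succeq cI$. The Sylvester equation $\hat G(\hat G-G)+(\hat G-G)G=\hat H-H$ now yields

$$\|\hat G-G\|\le C\eta,\qquad \|M\|\le C,\qquad \|MG-I\|\le C\eta. \tag{7}$$

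*Step 2.* Condition on fold 1 and assume (7). By (3), the $l$th column of $\hat A$ has mean $A\mathbf f_l$, where

$$f_{lk}=(MG)_{lk}\,A_{lk}^{p-1}\,\hat G_{ll}^{-(p-1)/p}.$$

Since $A_{ll}^{p-1}=G_{ll}^{(p-1)/p}$, (7) gives $\|\mathbf f_l-\mathbf e_l\|\le C\eta$.

Fix $l$ and $m$. Apply Lemma S2 to the vector $(\tilde x_j^p\tilde x_l^{p-1}\tilde x_m)_{j\le d}$, taking $R_1=\dots=R_p=A$ and using matrices with identical rows for the other factors. This gives $\operatorname{Var}(\hat A_{ml})\le C\|M\|^2/N\le C/n$.

By (6), w.o.p. $\hat A-A$ is the sum of a matrix whose columns have norm at most $C\eta$ and a matrix whose entries have modulus at most $\eta^2$. Hence, for every $\mathbf u$,

$$\|(\hat A-A)^T\mathbf u\|_\infty\le C\eta\|\mathbf u\|+\eta^2\|\mathbf u\|_1. \tag{8}$$

*Step 3.* By (8), the vector given by Lemma A1 with $t=\eta$ has $J_l\le C\eta$. Hence $J_l(\mathbf u_l)\le C\eta$, so $\|\mathbf u_l\|\le C$ and $\|\mathbf u_l\|_1\le C/\eta$. A second use of (8) gives $\|A^T\mathbf u_l-\mathbf e_l\|_\infty\le C\eta$. Since $\bar A=A$, this proves (4). $\square$

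### Proof of Theorem 1

*Upper bound.* The estimators are equivariant under rescaling of $y$, so assume that $V=1$. In all cases

$$0\le\hat\sigma^2,\hat\tau^2\le\frac8n\sum_iy_i^2, \tag{9}$$

and the right side has bounded moments. This proves the bound when $d>n^2$ or $n$ is bounded. By Cauchy–Schwarz, it also lets us discard the complement of any event that holds w.o.p.

Condition on folds 1 and 2, assume (4), and relabel the coordinates of $\zeta$ accordingly. The rest of the argument does not use symmetry of $S$.

Let $\Gamma=sE(\mathbf w\zeta^T)$. By (3), $\Gamma_{lm}=\bar A_{lm}^2B_{lm}^{r-3}$. The rows and columns of $\bar A$ have bounded norm, and $r-3\ge5$. The off-diagonal part of $\Gamma$ thus has absolute row and column sums, and hence operator norm, at most $Cn^{-5/7}$. Also $c\le|\Gamma_{ll}|\le C$.

Let $\hat{\mathbf g}_l=(\mathbb P_3v_l^r,\ \mathbb P_3w_lv_l)$. By (3) and (4), its mean is

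$$\mathbf g_l=\Big(\sum_mB_{lm}^r,\ \sum_m\bar A_{lm}^2B_{lm}^{r-2}\Big)=\big(B_{ll}^r,\ \Gamma_{ll}B_{ll}\big)+O(n^{-6/7}).$$

These means lie in a fixed compact subset of $(0,\infty)^2$. Put $\phi(a,b)=|a|^{2/r}/b^2$, $q_l=\phi(\mathbf g_l)$ and $D=\operatorname{diag}(q_l)$. Then $q_l=\Gamma_{ll}^{-2}+O(n^{-6/7})$, and so

$$\|\Gamma^TD\Gamma-I\|\le Cn^{-5/7}. \tag{10}$$

Since $\tilde\epsilon$ is centered and independent of $\mathbf w$, the mean of $W_i$ is $\mu=\Gamma\theta$. Lemma S2, with $R_1=\bar A$, gives $\|\operatorname{Cov}(W_i)\|\le C$. For a diagonal matrix $\Delta$, define

$$\Lambda(\Delta)=\frac2N\sum_i\mu^T\Delta(W_i-\mu)+\frac1{N(N-1)}\sum_{i\ne j}(W_i-\mu)^T\Delta(W_j-\mu).$$

Then $\hat Q=\mu^T\hat D\mu+\Lambda(\hat D)$. Writing $\Omega_W=\operatorname{Cov}(W_i)$, we have

$$E\Lambda(\Delta)^2=\frac4N\mu^T\Delta\Omega_W\Delta\mu+\frac{2\operatorname{tr}\{(\Delta\Omega_W)^2\}}{N(N-1)}\le C\|\Delta\|^2\delta_n^2. \tag{11}$$

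Let $\mathcal F$ be the event that $\max_l\|\hat{\mathbf g}_l-\mathbf g_l\|\le n^{-2/5}$, $\hat V\le2$ and $\hat\Sigma_{11}\le2K$. It depends only on fold 3, and it holds w.o.p. by (6). On $\mathcal F$ we have $\|\hat D-D\|\le Cn^{-2/5}$ and, by Taylor's theorem,

$$\mu^T(\hat D-D)\mu=L_n+O(n^{-4/5}),\qquad L_n=\sum_l\mu_l^2\,\nabla\phi(\mathbf g_l)^T(\hat{\mathbf g}_l-\mathbf g_l).$$

Here we used $\sum_l\mu_l^2\le C$. For the same reason, Minkowski's inequality shows that $L_n$ is an average of $N$ iid centered polynomials with bounded variance.

Combine these facts with (10), and apply (11) to $\Delta=\hat D-D$ conditionally on fold 3. We obtain

$$\hat Q=\lambda^2\tau^2+L_n+\Lambda(D)+\varrho_n, \tag{12}$$

where

$$E(\varrho_n^2\mathbf 1_{\mathcal F})\le C\big(n^{-10/7}+n^{-8/5}+n^{-4/5}\delta_n^2\big)=o(\delta_n^2).$$

The same expansion holds for $\hat Q'$, with $A^T\mathbf e_1$ in place of $\theta$ and with leading term $\lambda^2\Sigma_{11}\in[c,C]$. Therefore the sum

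$$\mathcal D=|\hat Q-\lambda^2\tau^2|+|\hat Q'-\lambda^2\Sigma_{11}|+|\hat\Sigma_{11}-\Sigma_{11}|+|\hat V-1|$$

satisfies $E(\mathcal D^2\mathbf 1_{\mathcal F})\le C\delta_n^2$.

On $\mathcal F$ we have $|\hat\tau^2-\tau^2|\le C\mathcal D$. Indeed, if $\hat Q'\ge\lambda^2\Sigma_{11}/2$, this follows by expanding the ratio, since truncation to $[0,\hat V]$ adds at most $|\hat V-1|$ to the error. Otherwise $\mathcal D\ge c$, while $|\hat\tau^2-\tau^2|\le2$. Since $\hat\sigma^2=\hat V-\hat\tau^2$, the upper bound follows.

*Lower bound.* Let $\Sigma=I$. With $\beta=0$, the models $\sigma^2=1+n^{-1/2}$ and $\sigma^2=1$ have Kullback–Leibler divergence at most $1/4$. Le Cam's two-point method gives $R_{n,d}\ge c/n$.

Next let $t=c_1\min(1,\sqrt d/n)$ with $c_1\le1/2$. Compare the model $\beta=0$, $\sigma^2=1$ with the mixture in which $\beta\sim N(0,tI/d)$ and $\sigma^2=1-t$. Given the design matrix $X$, the response vector is $N(0,I)$ under the first and $N(0,I+tY)$ under the second, where $Y=XX^T/d-I\succeq-I$. Since $x-\log(1+x)\le x^2$ for $x\ge-1/2$, the divergence is at most

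$$\frac{t^2}2E\|Y\|_F^2\le\frac{t^2n^2Ez_{11}^4}{2d}.$$

For small $c_1$, the total variation distance is therefore at most $1/4$. Under the mixture, $V\le5$ with probability at least $7/8$, by Markov's inequality. Hence, under one of the two hypotheses, the event that $|T-\sigma^2|\ge t/2$ and $V\le5$ has probability at least $5/16$. This gives $R_{n,d}\ge c\min(1,d/n^2)$, and the two bounds together prove the claim. $\square$

### Proof of Corollary 1

Only Gaussian $F$ remains to be treated.

For (i), Lu (2026, display (1.1) and Theorem 5.1) proves the following. For Gaussian data with $K^{-1}I\preceq\Sigma\preceq KI$, $K>1$, bounded $\|\beta\|$ and $\sigma$, and aspect ratio tending to $\rho\in(1,\infty)$, the minimax mean squared error for a single coefficient is at least $cn^{-b}$ for some $b<1$.

Apply this with $d+1$ predictors, and call the first one $t$. Given the other $d$ predictors, each of $t$, $y+t$ and $y-t$ follows a Gaussian linear model in $\Theta(K)$, with $\sigma_\nu^2\in[K^{-1},K]$. If $R_{n,d}=O(1/n)$, then (5), with the estimate of $\sigma_\nu^2$ truncated to this interval, estimates the coefficient of $t$ with mean squared error $O(1/n)$. This is a contradiction.

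For (ii), Kong and Valiant (2018, Theorem 2) consider Gaussian data with $I/2\preceq\Sigma\preceq I$ and $V=1$. They prove that no estimator of $\sigma^2$ achieves error below $\varepsilon$ with probability above $3/5$ from $c_\varepsilon d^{1-1/\log(1/\varepsilon)}$ observations. Choose a fixed $\varepsilon$ with $1-1/\log(1/\varepsilon)>1/a$. $\square$

### Proof of Theorem 2

Constants may now also depend on the compact set and on $\liminf d/n$. If (4) fails, set $\psi_k=\delta_n$. It suffices to prove the result conditionally on any sequence of realizations of folds 1 and 2 for which (4) holds.

Since $\delta_n\to0$, the truncation in Step 5 is inactive with probability tending to one. Each estimator is then a smooth function of $(\hat Q,\hat Q',\hat\Sigma_{11},\hat V)$. Let $a$ and $a'$ be its partial derivatives in the first two arguments at the population values. For each of the three estimators, $c\le|a|\le C$ and $|a'|\le C$.

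Let $\mu'=EW_i'$. Stack $\xi_i=(W_i-\mu,\ W_i'-\mu')\in\mathbb R^{2d}$, and let $\Omega=\operatorname{Cov}(\xi_i)$, so that $\|\Omega\|\le C$. Put $\Xi=\operatorname{diag}(aD,a'D)$, $\mathbf h=2\Xi(\mu,\mu')$ and $\xi_{<j}=\sum_{i<j}\xi_i$. By (12) and Taylor's theorem, the estimation error is $T_n+o_P(\delta_n)$, where

$$T_n=\frac1N\sum_{i=1}^Nf_i+\sum_{j=1}^N\xi_j^T\mathbf t_j,\qquad \mathbf t_j=\frac{\mathbf h}N+\frac{2\,\Xi\,\xi_{<j}}{N(N-1)}.$$

Here the $f_i$ are iid centered polynomials from fold 3, with bounded degree and variance. Let $\psi^2=\operatorname{Var}(T_n)$. By (11), $\psi^2\le C\delta_n^2$.

*Lower bound on $\psi$.* We have $\psi^2\ge2N^{-2}\operatorname{tr}\{(\Xi\Omega)^2\}$. Write $\Omega=\Omega_0+\Omega_1$, where $\Omega_1$ is the covariance of $(\operatorname{Re}(\mathbf w\tilde\epsilon),\mathbf 0)$ and $\Omega_0$ is the covariance of $E(\xi_i\mid\zeta)$. Every trace $\operatorname{tr}(\Xi\Omega_k\Xi\Omega_{k'})$ is nonnegative, so

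$$\operatorname{tr}\{(\Xi\Omega)^2\}\ge\operatorname{tr}\{(\Xi\Omega_1)^2\}\ge a^2\sum_{l\le d}q_l^2(\Omega_1)_{ll}^2 .$$

Since $E\tilde\epsilon^2=0$ and $E|\tilde\epsilon|^2=r\sigma^2$, Cauchy–Schwarz gives

$$(\Omega_1)_{ll}=\frac{r\sigma^2}2E|w_l|^2\ge\frac{r\sigma^2\,\Gamma_{ll}^2}{2E|\zeta_l|^2}\ge c.$$

Thus $\psi^2\ge cd/n^2\ge c\delta_n^2$.

*Martingale conditions.* The $2N$ summands of $T_n$ are martingale differences. Each is a polynomial of bounded degree with second moment at most $C\delta_n^2/N$. By Lemma S1, their fourth moments sum to $O(\delta_n^4/N)=o(\psi^4)$.

The random conditional variances are $\mathbf t_j^T\Omega\mathbf t_j$. Put $\Upsilon=\Xi\Omega\Xi$. Using $E\|\xi_1\|^4\le Cd^2$, we have

$$\operatorname{Var}(\mathbf h^T\Omega\Xi\xi_{<j})\le CN,$$

$$\operatorname{Var}(\xi_{<j}^T\Upsilon\xi_{<j})\le NE(\xi_1^T\Upsilon\xi_1)^2+2N^2\operatorname{tr}\{(\Upsilon\Omega)^2\}\le C(Nd^2+N^2d).$$

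Hence the standard deviation of $\sum_j\mathbf t_j^T\Omega\mathbf t_j$ is at most

$$C\big(N^{-3/2}+dN^{-5/2}+d^{1/2}N^{-2}\big)=o(d/N^2)=o(\psi^2).$$

The martingale central limit theorem (Hall and Heyde, 1980, Corollary 3.1) shows that $T_n/\psi$ converges in distribution to $N(0,1)$. $\square$

### Proof of Theorem 3

Apply (A) with $k_0=\lceil4K^2\rceil$. This gives a vector $\mathbf u$ with $\|\mathbf u\|_1\le K\sqrt{k_0}$ and $(S^T\mathbf u)_l\ge1/2$. Therefore

$$\max_j|A_{jl}|\ge c\quad\text{for every }l. \tag{13}$$

In particular, $(r,s)$ is selected correctly w.o.p. It remains to construct an accurate family from folds 1 and 2.

Let $k=\lfloor n^{1/3}\rfloor$. Let $\mathcal U$ be the set of vectors with at most $k$ nonzero entries, all in $n^{-1}\mathbb Z\cap[-n,n]$. For $d\le n^2$ we have $\log|\mathcal U|\le Ck\log n$. For $\mathbf u,\mathbf u'\in\mathcal U$, define

$$m(\mathbf u,\mathbf u')=sE\big\{(\mathbf u^T\tilde{\mathbf x})^{r-2}(\mathbf u'^T\tilde{\mathbf x})^2\big\}=\sum_i(A^T\mathbf u)_i^{r-2}(A^T\mathbf u')_i^2.$$

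Every term in this sum is nonnegative.

Take $g=\lceil n^{1/3}\log^2n\rceil$ disjoint blocks of size $\lfloor N/g\rfloor$ from fold 1. Let $\hat m$ be the median of the block averages of $s\operatorname{Re}\{(\mathbf u^T\tilde{\mathbf x})^{r-2}(\mathbf u'^T\tilde{\mathbf x})^2\}$. By the Chebyshev and Hoeffding inequalities,

$$|\hat m(\mathbf u,\mathbf u')-m(\mathbf u,\mathbf u')|\le C\|\mathbf u\|^{r-2}\|\mathbf u'\|^2\,n^{-1/3}\log n \tag{14}$$

except with probability $e^{-g/8}$. So (14) holds for all pairs w.o.p.

Choose $\mathbf u_1,\dots,\mathbf u_d\in\mathcal U$ to minimize $\max_l\|\mathbf u_l\|$ subject to

$$\hat m(\mathbf u_l,\mathbf u_l)\ge1,\qquad \hat m(\mathbf u_l,\mathbf u_{l'})\le n^{-2/7}\quad(l\ne l').$$

If the blocks are empty or there is no feasible family, use the default estimates of Section 2.1.

*Feasibility.* Take the vectors in (A), multiply them by $2/\lambda$, and round them to $\mathcal U$. The resulting vectors $\mathbf u_l^*$ have bounded norms and satisfy $\|A^T\mathbf u_l^*-2\mathbf e_l\|_\infty\le Cn^{-1/6}$. Hence $m(\mathbf u_l^*,\mathbf u_l^*)\ge2$, and $m(\mathbf u_l^*,\mathbf u_{l'}^*)\le Cn^{-1/3}$ for $l\ne l'$. They are feasible by (14). The minimizing family therefore has $\max_l\|\mathbf u_l\|\le C$.

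*Accuracy of the contrasts.* By (14), each row of $B$ satisfies $\sum_iB_{li}^r\ge1/2$. It also has bounded norm, so there is an index $\pi(l)$ with $|B_{l\pi(l)}|\ge c$. For $l'\ne l$,

$$c^{r-2}B_{l'\pi(l)}^2\le m(\mathbf u_l,\mathbf u_{l'})\le2n^{-2/7}.$$

Thus $\pi$ is injective, and so it is a permutation of $\{1,\dots,d\}$. After relabeling by $\pi$, the conditions on $B$ in (4) hold.

*Choice of $j_l$.* Let $j_l$ maximize $|\mathbb P_2(v_l^{r-1}\tilde x_j)|$ over $j$. By (3) and (6), w.o.p. and uniformly in $j$ and $l$,

$$\mathbb P_2(v_l^{r-1}\tilde x_j)=B_{ll}^{r-1}A_{jl}+O(n^{-2/5}).$$

With (13), this gives $|\bar A_{ll}|=|A_{j_ll}|\ge c$. Each row of $A$ has bounded norm, so each index $j$ equals $j_l$ for at most $C$ values of $l$. Hence $\|\bar A\|\le C$, and (4) holds. The upper bound argument for Theorem 1 and the proof of Theorem 2 now apply unchanged. $\square$

### Proof of Theorem 4

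Let $k=d-n$, and write the latent matrix as $Z=(Z_1,Z_2)$, with $n$ and $k$ columns. Let $U$ be an independent $n\times k$ matrix with iid $N(0,1)$ entries. For $L>0$, put

$$S_L=\begin{pmatrix}LI_n&U\\ U^T&(U^TU+I_k)/L\end{pmatrix}.$$

The Schur complement of the upper block is $I_k/L$, so $S_L$ is positive definite. We use the prior $\Sigma=S_L^2$.

Let $m=\lfloor k/2\rfloor$. For $0\le t\le1/2$, let $\mathbf b_t\in\mathbb R^k$ have first $2m$ entries equal to $\pm\sqrt{t/(2m)}$ with alternating signs, and any remaining entry equal to zero. Take $\beta=S_L^{-1}(\mathbf 0,\mathbf b_t)$ and $\sigma^2=1-t$. Then $\tau^2=t$, and the response vector is $\mathbf y=Z_2\mathbf b_t+\boldsymbol\epsilon$.

*The responses alone reveal little about $t$.* Each $y_i$ is $\epsilon_i$ plus a sum of $m$ independent symmetric terms, each with variance $t/m$ and fourth moment at most $Ct^2/m^2$. For a Borel set $\mathcal B$, the function $u\mapsto P(u+\epsilon_i\in\mathcal B)$ has fourth derivative bounded by an absolute constant. Replacing the $m$ terms one at a time by Gaussian variables shows that $y_i$ is within $Ct^2/m$ of $N(0,1)$ in total variation. Since $n/m$ is bounded, there is a fixed $t_0>0$ for which the laws of $\mathbf y$ under $t=0$ and $t=t_0$ are within $1/4$.

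*The design hides $Z_2$.* Write $X=ZS_L=(X_1,X_2)$. Then $(X_1/L,X_2)=\Phi_L(Z_1,U)$, where

$$\Phi_L(Z_1,U)=\big(Z_1+Z_2U^T/L,\ \ Z_1U+Z_2(U^TU+I)/L\big).$$

Fix $n$, $d$ and $Z_2$. As $L\to\infty$, $\Phi_L$ converges in $C^1$ on compact sets to $\Phi(Z_1,U)=(Z_1,Z_1U)$. The map $\Phi$ is a diffeomorphism of the open set $\{\det Z_1\ne0\}$, which has full measure.

Since $(Z_1,U)$ has a density, the law of $\Phi_L(Z_1,U)$ converges to that of $\Phi(Z_1,U)$ in total variation. To see this, approximate the density in $L^1$ by a finite sum of continuous functions, each supported in a closed ball inside the open set. On each ball, $\Phi^{-1}\circ\Phi_L$ tends to the identity in $C^1$ and is eventually injective, so the change-of-variables formula gives convergence of the transformed densities in $L^1$.

The limit does not involve $Z_2$. By dominated convergence, for each $t$ the law of $(X_1/L,X_2,\mathbf y)$ converges in total variation to the product of the laws of $\Phi(Z_1,U)$ and $\mathbf y$. For large $L$, the two mixtures with $t=0$ and $t=t_0$ are therefore within $1/3$. The two error probabilities of any test between them sum to at least $2/3$, and the theorem follows with $c_0=t_0/2$. $\square$

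## Supplemental text: Moment calculations

The first lemma is a standard form of hypercontractivity. We include its reduction to the two-valued case.

**Lemma S1.** *Let $f$ be a real polynomial of degree at most $k$ in independent variables, each with law $F$ or $N(0,1)$. For even $q$, we have $Ef^q\le C_{F,k,q}(Ef^2)^{q/2}$.*

*Proof.* Expand $f=\sum_\alpha c_\alpha\varphi_\alpha$ in products of univariate orthonormal polynomials of total degree at most $k$. The expectation $E(\varphi_{\alpha_1}\cdots\varphi_{\alpha_q})$ is bounded by a constant. It vanishes if some variable occurs in exactly one factor.

Let $b_i$ be iid, equal to $2$ with probability $1/3$ and to $-1$ otherwise. Then $Eb_i=0$, and $Eb_i^j\ge1$ for $j\ge2$. Put

$$g=\sum_\alpha|c_\alpha|\prod_{i\in\operatorname{supp}\alpha}b_i .$$

Term-by-term comparison gives $Ef^q\le CEg^q$. Each support is shared by boundedly many $\alpha$, so $Eg^2\le CEf^2$. Finally, $Eg^q\le C(Eg^2)^{q/2}$ for polynomials of bounded degree in iid two-valued variables (O'Donnell, 2014, Chapter 10). $\square$

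For the second lemma, let $\zeta^+=(\zeta,\tilde\epsilon/\sigma)\in\mathbb C^{d+1}$. Matrices with $d$ columns are padded with a zero column.

**Lemma S2.** *Let $R_1,\dots,R_r$ be real $d\times(d+1)$ matrices whose rows have norm at most $L$, and suppose that $\|R_1\|\le L$. Define $Y\in\mathbb C^d$ by $Y_l=\prod_{a=1}^r(R_a\zeta^+)_l$. Then $\|\operatorname{Cov}(\operatorname{Re}Y)\|\le C_{F,L}$.*

Only one of the $r$ matrices needs a bounded operator norm.

*Proof.* By scaling, take $L=1$. Write $\circ$ for the entrywise product, and let $\operatorname{row}(\cdot)$ and $\operatorname{col}(\cdot)$ denote the largest row and column norms. For diagonal $\Delta$, we use the inequalities

$$\|T\circ T'\|\le\operatorname{col}(T)\operatorname{row}(T'), \tag{15}$$

$$\|(P\Delta P'^T)\circ T\|\le\operatorname{row}(P)\operatorname{row}(P')\,\|\Delta\|\,\|T\| \tag{16}$$

(see Horn and Johnson, 1991, Section 5.5). Both follow from Cauchy–Schwarz. For (15), apply it to $\sum_{l,m}(a_lT'_{lm})(T_{lm}b_m)$. For (16), apply it to $\sum_k\Delta_{kk}(\mathbf a\circ P\mathbf e_k)^TT(\mathbf b\circ P'\mathbf e_k)$.

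For real $\mathbf a$, we have $\operatorname{Var}(\mathbf a^T\operatorname{Re}Y)\le E|\mathbf a^T(Y-EY)|^2$. So it suffices to bound the norm of the matrix

$$\mathcal C_{lm}=E(Y_l\bar Y_m)-EY_l\,E\bar Y_m .$$

Expand $E(Y_l\bar Y_m)$ by the moment–cumulant formula, over partitions of the $r$ factors of $Y_l$ and the $r$ factors of $\bar Y_m$. Describe a block by a pair $(I,J)$ of subsets of $\{1,\dots,r\}$, which list its factors of each kind.

The cumulants of order less than $r$ of each $\zeta^+_k$ vanish, as do those of its conjugate. Thus a block with $J=\emptyset$ contributes zero unless $|I|=r$, and the same holds with $I$ and $J$ interchanged. The only surviving partition with such a block contributes $EY_l\,E\bar Y_m$, which is subtracted.

It follows that $\mathcal C$ is a sum over boundedly many partitions in which every block has $I\neq\emptyset$ and $J\ne\emptyset$. Each partition contributes the entrywise product, over its blocks, of the matrices

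$$T_{I,J}=R_I\,\Delta_{I,J}\,R_J^T .$$

Here $R_I$ is the entrywise product of the $R_a$ with $a\in I$. The matrix $\Delta_{I,J}$ is diagonal, and its $k$th entry is the joint cumulant of $|I|$ copies of $\zeta_k^+$ and $|J|$ copies of its conjugate. In particular $\|\Delta_{I,J}\|\le C$.

We always have $\operatorname{row}(R_I)\le1$. If $1\in I$, then $\|R_I\|\le1$ by (15). Fix a partition and consider two cases.

If one block has $1\in I\cap J$, its matrix has operator norm at most $C$.

Otherwise, one block has $1\in I$, and its matrix satisfies $\operatorname{col}(T_{I,J})\le C$. A different block has $1\in J$, and its matrix satisfies $\operatorname{row}(T_{I,J})\le C$. By (15), the entrywise product of these two matrices has operator norm at most $C$.

In either case, (16) shows that each remaining block increases the norm by at most a constant factor. Summing over partitions gives $\|\mathcal C\|\le C$. $\square$
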